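# A Short Proof of Stability and Generalisation for Randomly Compressed Gradient Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed stochastic gradient descent (CompSGD) takes each step in a random low-dimensional image of the parameter set. Huang, Lei and Kabán stated uniform stability and excess risk bounds for it, for smooth and for non-smooth convex losses. We derive both results from one projection lemma, one recursion and one telescoping sum, and remove the logarithmic factors from the stability bounds. The original statements need a correction: their proofs use a larger projection dimension than their algorithm specifies, and we show that the stability claims are false for the dimension as printed. Our proof works under the condition that the original proofs use. It also works under a second condition, which involves only the Gaussian width of the parameter set and has the optimal growth exponent.

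**Keywords:** Stochastic gradient descent, random projection, uniform stability, excess risk.

## 1 Introduction

Stochastic gradient descent (SGD) learns convex models at rates that do not depend on the dimension, but the cost of communicating a gradient does depend on it. CompSGD [Kasiviswanathan, 2021] lowers this cost. It multiplies the update by a Gaussian matrix, projects onto the image of the parameter set $\mathcal C$, and lifts the result back to $\mathcal C$.

The main results of [Huang et al., 2023], henceforth HLK, are their Theorems 2 and 3. These assert that CompSGD has uniform stability and excess risk $\widetilde{\mathcal O}(1/\sqrt n)$ on $n$ examples. The proofs use a distortion theorem, three lemmas, two separate weighted recursions and two optimisation theorems, one of them imported. The weights are needed because the distortion allowed at step $t$ is of order $1/t$, which is not summable.

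We observe that a sketched projection expands distances only by the *square* of the distortion. The errors are then summable, and the analysis of ordinary SGD goes through.

**Contributions.**

1. We give one short proof of both theorems (Sections 5.1 and 5.2). It uses HLK's assumptions on the loss, their step sizes and horizons, and the dimension condition on which their proofs rely.
2. We show that both stability claims are false for the algorithm as printed, so the literal statements cannot be proved.
3. The same proof covers a projection dimension of order $\omega(\mathcal C)^2t^3$, where $\omega$ is the Gaussian width, in place of the printed $\omega(\mathcal C)^2t^2$. No exponent below 3 works for all lifts.
4. We show that the risk bound of the smooth case does hold with $\omega(\mathcal C)^2t^2$, provided that steps reaching the ambient dimension are left uncompressed.

**Outline.** Section 2 fixes the setting. Section 3 states the main results, and Section 4 treats the printed dimension. The proofs are in Section 5, and Section 6 concludes.

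**Table 1.** Orders of the bounds for $L$-Lipschitz losses on a set of diameter $D$. HLK suppress $D$ in their smooth risk bound.

| | Stability, HLK | Stability, here | Risk, HLK | Risk, here |
|---|---|---|---|---|
| Smooth | $\frac{L^2\log n}{\sqrt n}$ | $\frac{L^2}{\sqrt n}$ | $\frac{L^2\log n}{\sqrt n}$ | $\frac{D^2+L^2\log n}{\sqrt n}$ |
| Non-smooth | $\frac{L^2\sqrt{\log n}}{\sqrt n}$ | $\frac{L^2}{\sqrt n}$ | $\frac{(D^2+L^2)\log n}{\sqrt n}$ | $\frac{D^2+L^2}{\sqrt n}$ |

### 1.1 Related work

The closest work is HLK, and we know of no other stability analysis of CompSGD. The algorithm and its optimisation rate are due to [Kasiviswanathan, 2021]. We couple two runs as in [Hardt et al., 2016]. Non-smooth SGD was treated in [Lei and Ying, 2020, Bassily et al., 2020], and our recursion is a variant of the basic lemma of the latter paper.

Combining optimality conditions with an embedding estimate is standard in sketched least squares [Pilanci and Wainwright, 2015]. The second-order effect in Lemma 1(1) is the one behind the Kantorovich and Wielandt inequalities [Horn and Johnson, 2013, Sec. 7.4]. Lemma 1(2) follows the usual derivation of the $M^*$ bound [Liaw et al., 2017, Sec. 2.4]. Theorem 5 adapts the analysis of with-replacement SGD in [Koren et al., 2022].

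## 2 Preliminaries

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with diameter $D>0$. Put $V=\operatorname{span}(\mathcal C-\mathcal C)$ and $k=\dim V$. Each loss $f(\cdot,z)$ is convex and $L$-Lipschitz on $\mathcal C$. As in HLK's proofs, this means that the (sub)gradients used satisfy $\|\nabla f(w,z)\|\le L$.

For an i.i.d. sample $S=(z_1,\dots,z_n)$ with $n\ge2$, write
$$F(w)=\mathbb E_z f(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w,z_i),\qquad w^*\in\arg\min_{\mathcal C}F.$$

**Notation conventions.** The norm $\|\cdot\|$ is Euclidean, and $\Pi_K$ is the nearest-point map onto $K$. The Gaussian width is $\omega(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, where $g\sim\mathcal N(0,I)$. For a random scalar or vector, $|X|_p=(\mathbb E\|X\|^p)^{1/p}$. A *Gaussian sketch of dimension $m$* is an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries.

The letter $c$ denotes absolute constants. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ may depend on the step size constant $\eta$ and on the constants in $\asymp$. As in HLK (see their eq. (22)), they do not depend on $d$.

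### 2.1 The algorithm and its projection dimension

CompSGD starts at a fixed $w_1\in\mathcal C$. At step $t=1,\dots,T$ it independently draws a uniform index $i_t\in\{1,\dots,n\}$ and a matrix $\Phi_t$ with $m_t$ rows. It computes
$$y_t=w_t-\eta_t\nabla f(w_t,z_{i_t}),\qquad \theta_t=\Pi_{\Phi_t\mathcal C}(\Phi_ty_t),$$
and picks any $w_{t+1}\in\mathcal C$ with $\Phi_tw_{t+1}=\theta_t$. This *lift* may be any measurable function of the matrices and examples drawn so far. The averaged output is $\bar w_T=\sum_{t\le T}\eta_tw_t/\sum_{t\le T}\eta_t$.

With HLK's choice $\beta_t=1/(t+1)$, their Algorithm 1 uses Gaussian sketches of dimension
$$m_t\asymp\min\{d,\ \omega(\mathcal C)^2(t+1)^2\}.\tag{P}$$
Their proofs use a different condition. In their eq. (73), Gordon's theorem is applied to the *normalised* differences of points of $\mathcal C$. By convexity these fill the unit sphere of $V$, whose squared width lies between $k/2$ and $k$. Up to the unspecified absolute constant in Gordon's theorem, the hypothesis used is therefore (A) below.

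**Definition 1.** The matrices are *admissible* if, at each step $t$, at least one of the following holds:

- **(A)** $\Phi_t$ is a Gaussian sketch with $m_t\ge k(t+1)^2$;
- **(B)** $\Phi_t$ is a Gaussian sketch with $m_t\ge\omega(\mathcal C)^2(t+1)^3/L^2$;
- **(I)** $\Phi_t$ is the identity.

Option (I) means that more than $d$ rows are never needed. Condition (A) gives compression only when $k\ll d$. Condition (B) also gives compression for full-dimensional sets such as the $\ell_1$ ball, where $\omega(\mathcal C)^2\asymp\log d$.

### 2.2 From stability to generalisation

An algorithm $A$ is *$\epsilon$-uniformly stable* if $\sup_z\mathbb E_A[f(A(S),z)-f(A(S'),z)]\le\epsilon$ whenever $S$ and $S'$ differ in one example.

**Theorem 1** ([Hardt et al., 2016, Thm. 2.2]). *An $\epsilon$-uniformly stable algorithm satisfies $\mathbb E[F(A(S))-F_S(A(S))]\le\epsilon$.*

Since $\mathbb EF_S(w^*)=F(w^*)$, it follows that
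$$\mathbb EF(A(S))-F(w^*)\le\epsilon+\mathbb E[F_S(A(S))-F_S(w^*)].\tag{1}$$

### 2.3 Standard tools

We use three general facts, none of which concerns projections or SGD.

**Fact 1** ([Liaw et al., 2017, Thm. 1.4]). Let $\Phi$ be a Gaussian sketch of dimension $m$, let $K$ be bounded, and put $\Delta(K)=\sup_{x\in K}\big|\|\Phi x\|-\|x\|\big|$. For $s\ge0$, with probability at least $1-e^{-s^2}$,
$$\Delta(K)\le c\Big(\omega(K)+s\sup_{x\in K}\|x\|\Big)\Big/\sqrt m.$$

If $K=-K$, then $\sup_K\|x\|\le\sqrt{\pi/2}\,\omega(K)$, so integrating the tail gives
$$|\Delta(K)|_{20}\le c\,\omega(K)/\sqrt m.\tag{2}$$

**Fact 2** ([Chen and Dongarra, 2005, Lemmas 4.1 and 4.3 with $A=2.32$]). Let $m\ge r\ge2$ and $q=m-r+1$. The condition number $\kappa$ of an $m\times r$ standard Gaussian matrix satisfies $\Pr(\kappa>s)\le(3m/s)^q/q!$ for all $s>0$.

If $q\ge3m/4\ge3$, this bound is at most $(11/s)^3$ for $s\ge11$, and hence $|\kappa|_{5/2}\le c$.

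**Fact 3** (Baillon–Haddad theorem; [Pérez-Aros and Vilches, 2021, Thm. 3.1]). Let $\varphi$ be convex and $\mu$-smooth (that is, with $\mu$-Lipschitz gradient) on an open convex set. On that set,
$$\|\nabla\varphi(w)-\nabla\varphi(w')\|^2\le\mu\langle\nabla\varphi(w)-\nabla\varphi(w'),w-w'\rangle.$$

Expanding the square shows that $w\mapsto w-\eta\nabla\varphi(w)$ is then non-expansive for $0\le\eta\le2/\mu$.

## 3 Stability and Generalisation of CompSGD

The next two theorems carry the same numbers as their counterparts in HLK. Both hold for every lift.

### 3.1 Smooth losses

**Theorem 2.** *Let every $f(\cdot,z)$ be convex, $L$-Lipschitz and $\mu$-smooth on $\mathcal C$. Run CompSGD with admissible matrices, $\eta_t=\eta/\sqrt t\le2/\mu$ and $T\asymp n$.*

1. *Both $w_T$ and $\bar w_T$ are $\mathcal O(L^2/\sqrt n)$-uniformly stable.*
2. *$\mathbb EF(\bar w_T)-F(w^*)=\mathcal O\big((D^2+L^2\log n)/\sqrt n\big)$.*

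**Remark 1.** Part 2 must depend on $D$ even without compression, since SGD travels a distance of only $\mathcal O(L\sqrt n)$ under this schedule.

### 3.2 Non-smooth losses

**Theorem 3.** *Let every $f(\cdot,z)$ be convex and $L$-Lipschitz on $\mathcal C$. Run CompSGD with admissible matrices, $\eta_t=\eta/T^{3/4}$ and $T\asymp n^2$.*

1. *Both $w_T$ and $\bar w_T$ are $\mathcal O(L^2/\sqrt n)$-uniformly stable.*
2. *$\mathbb EF(\bar w_T)-F(w^*)=\mathcal O\big((D^2+L^2)/\sqrt n\big)$.*

## 4 The Printed Projection Dimension

The results of this section explain why (P) has to be replaced. They are not used to prove Theorems 2 and 3.

**Theorem 4 (Instability).** *Let $f(w,z)=\frac z2\|w-e_1\|^2$ for $z\in\{0,1\}$, and let $w_1=0$ and $\eta=1$. Use the schedule of Theorem 2 with $T=n$, or that of Theorem 3 with $T=n^2$. For all large $n$, each of the following occurs for some $d$ and $\mathcal C$ with $D\le2$, $L=\sqrt2$ and $\mu=1$.*

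1. *The minimum in (P) equals $d$ at every step. With $d\times d$ Gaussian sketches the lift is almost surely unique, and $w_T$ is not $\frac15$-uniformly stable.*
2. *Given $2\le p<3$, use Gaussian sketches with $m_t\asymp\omega(\mathcal C)^2(t+1)^p$. Then $m_t<d$ throughout. For a lift depending only on $(\Phi_t,\theta_t)$, the stability constants of $w_T$ and $\bar w_T$ are $\Omega(n^{1-p/2})$.*

Part 1, and separately part 2 with $p=2$, contradict the printed stability claims. Part 1 shows that a square Gaussian matrix cannot replace the identity in (I). Part 2 shows that the exponent in (B) is optimal. The risk bound for $T\asymp n$ survives the second obstruction.

**Theorem 5 (Risk without stability).** *Let every $f(\cdot,z)$ be convex, differentiable and $L$-Lipschitz on $\mathcal C$. Suppose each $\Phi_t$ is the identity or a Gaussian sketch with $m_t\ge\omega(\mathcal C)^2(t+1)^2$. For $\eta_t=\eta/\sqrt t$, $T\asymp n$ and every lift,*
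$$\mathbb EF(\bar w_T)-F(w^*)=\mathcal O\big((D^2+(D+L^2)\log n)/\sqrt n\big).$$

## 5 Proofs

### 5.1 One compressed step

**Lemma 1.** *Fix $y,y'\in\mathbb R^d$, and let $\Phi$ be a Gaussian sketch of dimension $m$. Let $x,x'\in\mathcal C$ be any random points with $\Phi x=\Pi_{\Phi\mathcal C}(\Phi y)$ and $\Phi x'=\Pi_{\Phi\mathcal C}(\Phi y')$.*

1. *If $m\ge4k$, then $|x-x'|_2\le(1+ck/m)\|y-y'\|$.*
2. *For every $m$, $|x-x'|_2\le\|y-y'\|+c\,\omega(\mathcal C)/\sqrt m$.*

*Proof.* Put $h=x-x'$ and $v=y-y'$. Adding the optimality conditions $\langle\Phi(y-x),\Phi(x'-x)\rangle\le0$ and $\langle\Phi(y'-x'),\Phi(x-x')\rangle\le0$ gives
$$\langle\Phi h,\Phi(h-v)\rangle\le0,\qquad\text{and hence}\qquad\|\Phi h\|\le\|\Phi v\|.\tag{3}$$
Thus $\|h\|\le\|\Phi v\|+\Delta(\mathcal C-\mathcal C)$. Part 2 follows from (2), because $|\Phi v|_2=\|v\|$ and $\omega(\mathcal C-\mathcal C)=2\omega(\mathcal C)$.

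For part 1, both $h$ and $v$ lie in the fixed subspace $U=V+\mathbb Rv$, of dimension at most $k+1$. Let $\kappa$ be the condition number of the restriction $\Phi_U$, and put $\gamma=\|I-\Phi_U^\top\Phi_U\|_{\rm op}$. By (3), $\|h\|\le\kappa\|v\|$ and
$$\|h\|^2+\|h-v\|^2-\|v\|^2=2\langle h,h-v\rangle\le2\gamma\|h\|\|h-v\|\le\gamma^2\|h\|^2+\|h-v\|^2.\tag{4}$$
Therefore $\|h\|^2\le(1+\gamma^2\kappa^2)\|v\|^2$.

Applying (2) to the unit sphere of $U$, for which $\gamma\le2\Delta+\Delta^2$, gives $|\gamma|_{10}\le c\sqrt{k/m}$. Fact 2 gives $|\kappa|_{5/2}\le c$ (if $\dim U=1$, then $\kappa=1$). By Hölder's inequality, $|\gamma\kappa|_2\le c\sqrt{k/m}$, which proves part 1. ∎

Consequently, for an admissible $\Phi_t$,
$$|x-x'|_2\le(1+\rho_t)\|y-y'\|+L\rho_t,\qquad\rho_t=c\,t^{-3/2}.\tag{5}$$
This follows from part 1 under (A), from part 2 under (B), and from (3) under (I).

**Remark 2.** Inequalities (3) and (4) hold pointwise, so $h$ may depend on $\Phi$ in any way. This avoids a gap at HLK's eq. (74), where $\|w_{t+1}-w\|$ is taken out of an expectation over $\Phi_t$ although it depends on $\Phi_t$.

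### 5.2 Proof of Theorems 2 and 3

**Stability.** Let $S$ and $S'$ differ at position $j$. Run the algorithm on both with the same indices and matrices, and condition on the indices. Put $\delta_t=\|w_t-w_t'\|$ and $M_t=|\delta_t|_2$. Let $\tau$ be the first step at which $j$ is drawn. The runs coincide before that step.

Set $a_t=0$ for Theorem 2 and $a_t=2L\eta_t$ for Theorem 3. Then
$$\|y_t-y_t'\|\le\sqrt{\delta_t^2+a_t^2}+2L\eta_t\mathbf 1[i_t=j].$$
If $i_t=j$, this is the triangle inequality. Otherwise it follows from Fact 3 in the smooth case, and from monotonicity of subgradients in the non-smooth case. (Like HLK's proof, we apply Fact 3 to the full gradient. Appendix A verifies (6) in the one case where this is not justified, namely when $\mathcal C$ has empty interior and $f$ is convex and smooth only on $\mathcal C$.)

For $t\ge\tau$, apply (5) conditionally on the earlier matrices, and then use Minkowski's inequality. For $t<\tau$ we have $M_{t+1}=0$. In both cases,
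$$M_{t+1}\le(1+\rho_t)\Big(\sqrt{M_t^2+a_t^2}+b_t\Big),\qquad b_t=2L\eta_t\mathbf 1[i_t=j]+L\rho_t\mathbf 1[\tau\le t].\tag{6}$$
Since $\sqrt{(A+B)^2+a^2}\le\sqrt{A^2+a^2}+B$ for $A,B\ge0$, induction from $M_1=0$ yields
$$M_t\le\prod_{s<t}(1+\rho_s)\cdot\bigg[\Big(\sum_{s<t}a_s^2\Big)^{1/2}+\sum_{s<t}b_s\bigg].$$
The product is bounded by an absolute constant. Now average over the indices. We have $\Pr(\tau\le s)\le\min\{1,s/n\}$ and $\sum_{s\ge1}s^{-3/2}\min\{1,s/n\}\le4/\sqrt n$, so
$$\max_{t\le T}\mathbb E\delta_t\le c\bigg[\Big(\sum_{s\le T}a_s^2\Big)^{1/2}+\frac Ln\sum_{s\le T}\eta_s+\frac L{\sqrt n}\bigg].$$

Both schedules have $\sum_s\eta_s\asymp\eta\sqrt n$. The first term is $0$ in Theorem 2 and $2L\eta T^{-1/4}$ in Theorem 3. The bound is therefore $\mathcal O(L/\sqrt n)$ in both cases. By convexity of the norm, it also holds for $\mathbb E\|\bar w_T-\bar w_T'\|$. Multiplying by $L$ proves part 1 of both theorems.

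**Excess risk.** With expectations over all the randomness, put $R_t=|w_t-w^*|_2\le D$ and $Y_t=|y_t-w^*|_2$. Applying (5) conditionally with $x'=y'=w^*$ gives $R_{t+1}\le(1+\rho_t)Y_t+L\rho_t$. Hence
$$R_{t+1}-Y_t\le\varepsilon_t:=(D+L)\rho_t,$$
the case $Y_t>D$ being trivial. It follows that $R_{t+1}^2-Y_t^2\le2R_{t+1}(R_{t+1}-Y_t)\le2D\varepsilon_t$.

Expanding $Y_t^2$ and using convexity, we obtain
$$R_{t+1}^2\le R_t^2-2\eta_t\mathbb E[F_S(w_t)-F_S(w^*)]+L^2\eta_t^2+2D\varepsilon_t.$$
Summing over $t$ and applying Jensen's inequality gives
$$\mathbb E[F_S(\bar w_T)-F_S(w^*)]\le\frac{D^2+L^2\sum_t\eta_t^2+2D\sum_t\varepsilon_t}{2\sum_t\eta_t}.\tag{7}$$
Here $D\sum_t\varepsilon_t\le c(D^2+L^2)$. The sum $\sum_t\eta_t^2$ is $\mathcal O(\log n)$ in Theorem 2 and $\mathcal O(1)$ in Theorem 3. Substituting (7) and part 1 into (1) proves part 2 of both theorems. ∎

### 5.3 Proofs for the printed dimension

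*Proof of Theorem 4.* We compare the samples $(0,\dots,0)$ and $(1,0,\dots,0)$ at the test point $z=1$. In both parts the first run stays at $0$, so we follow the second. In that run,
$$y_t=(1-\eta_t)w_t+\eta_te_1\ \text{ if }i_t=1,\qquad y_t=w_t\ \text{ otherwise}.$$
Write $d=1+N$, and split points as $(a,b)\in\mathbb R\times\mathbb R^N$ and matrices as $\Phi_t=[\phi,\Psi]$. Let $\mathbb B$ be the unit ball of $\mathbb R^N$. We fix $n$ and let $N\to\infty$.

*Part 1.* Take $\mathcal C=\{0\}\times\mathbb B$. Since $\omega(\mathcal C)^2\ge N/2$, the minimum in (P) is $d$. Almost surely $\Phi_t$ is invertible, so the lift is unique and steps with $i_t\ne1$ do not move the iterate.

Suppose $i_t=1$ and $w_t=(0,b)$. The minimiser of $\|\Phi_t(x-y_t)\|$ over $x\in\{0\}\times\mathbb R^N$ is $(0,(1-\eta_t)b+\eta_t\xi)$, where $\xi=\Psi^\dagger\phi$. Projecting away the last $N-1$ columns of $\Psi$ shows that $\xi_1$ has the law of $\langle g,g'\rangle/\|g'\|^2$, with $g,g'$ independent standard Gaussians in $\mathbb R^2$. This law does not depend on $N$ and has no atom at zero. Exchangeability gives $\mathbb E[\xi_1^2/\|\xi\|^2]=1/N$. Hence $\|\xi\|\to\infty$ in probability.

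With probability tending to one, the minimiser over the hyperplane thus lies outside $\mathcal C$, which forces $\|w_{t+1}\|=1$. On $\mathcal C$ we have $f(w,1)-f(0,1)=\|w\|^2/2$. Therefore
$$\mathbb E[f(w_T,1)-f(0,1)]\longrightarrow\tfrac12\big(1-(1-1/n)^{T-1}\big)\ge\tfrac14.$$

*Part 2.* Take $\mathcal C=[0,1]\times N^{-1/2}\mathbb B$. Then $\omega(\mathcal C)\asymp1$, so $m_t\asymp(t+1)^p$ stays bounded as $N\to\infty$. Lift $\theta_t=0$ to $0$. Lift any other $\theta_t$ to a preimage in $\mathcal C$ with largest first coordinate, breaking ties by least norm.

Since $y_t\in\mathcal C$, we have $\theta_t=\Phi_ty_t$, which is almost surely non-zero when $y_t\ne0$. So the first coordinate never decreases, and it is positive once index $1$ has been drawn.

Let $y_t=(a,b)\ne0$. We have $\mathbb E\|\Psi b\|^2\le1/N$, and $(m_t/N)\Psi\Psi^\top-I\to0$ in probability by the law of large numbers. With probability tending to one, $\Psi(N^{-1/2}\mathbb B)$ therefore contains the ball of radius $1/(2\sqrt{m_t})$ about $\Psi b$.

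Suppose also that $\|\phi\|\le2$, and put $s=\min\{1-a,\,1/(4\sqrt{m_t})\}$. Then some $b'\in N^{-1/2}\mathbb B$ solves $\Psi b'=\Psi b-s\phi$. The point $(a+s,b')\in\mathcal C$ is a preimage of $\theta_t$, so the lift raises the first coordinate by at least $s$.

By Chebyshev's inequality, $\Pr(\|\phi\|>2)\le1/m_t$. These probabilities sum to $\mathcal O(1/n)$ over $n/4<t\le n/2$. For large $n$, index $1$ is drawn by step $n/4$ with probability at least $1/5$. So for large $n$ and then large $N$, with probability at least $1/6$, every iterate after time $n/2$ has first coordinate at least
$$\min\Big\{1,\sum_{n/4<t\le n/2}\frac1{4\sqrt{m_t}}\Big\}=\Omega(n^{1-p/2}).$$
These iterates include $w_T$ and carry at least a quarter of the weight in $\bar w_T$. Finally, $f(0,1)-f((a,b),1)\ge a/2-1/(2N)$ on $\mathcal C$, which gives the claim. ∎

*Proof of Theorem 5.* By Lemma 1(2), inequality (7) holds with $\varepsilon_t=c/(t+1)$. Its left-hand side, which we call $\epsilon_{\rm opt}$, therefore satisfies the claimed bound.

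Let $\bar g=\mathbb E_z\nabla f(w^*,z)$ and $\zeta(z)=\nabla f(w^*,z)-\bar g$. For $w\in\mathcal C$, convexity and the optimality of $w^*$ give
$$B(w,z):=f(w,z)-f(w^*,z)-\langle\zeta(z),w-w^*\rangle\ge\langle\bar g,w-w^*\rangle\ge0.$$
Moreover, $\mathbb E_zB(w,z)=F(w)-F(w^*)$ and $\big|\frac1n\sum_j\zeta(z_j)\big|_2\le L/\sqrt n$.

Let $J$ be the set of indices that are never drawn. Put $Q=\#J/n$ and $X=F(\bar w_T)-F(w^*)\in[0,LD]$. Given the indices, $\bar w_T$ is independent of $(z_j)_{j\in J}$. Hence
$$\mathbb E[QX]=\mathbb E\,\frac1n\sum_{j\in J}B(\bar w_T,z_j)\le\mathbb E\,\frac1n\sum_{j=1}^nB(\bar w_T,z_j)\le\epsilon_{\rm opt}+\frac{LD}{\sqrt n}.$$

The events $\{j\in J\}$ are pairwise negatively correlated, since $(1-2/n)^T\le(1-1/n)^{2T}$. Thus $\operatorname{Var}Q\le1/n$, and $\mathbb EQ\cdot\mathbb EX\le\mathbb E[QX]+LD/\sqrt n$. Also $\mathbb EQ=(1-1/n)^T\ge4^{-T/n}$. We conclude that
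$$\mathbb EX\le4^{T/n}\big(\epsilon_{\rm opt}+2LD/\sqrt n\big),$$
which proves the claim because $T\asymp n$. ∎

## 6 Conclusions

Once the errors caused by compression are summable, CompSGD can be analysed like ordinary SGD, with or without smoothness. They are summable under the condition that HLK's proofs use, because a sketched projection loses only the square of the distortion. They are also summable when the dimension grows like $\omega(\mathcal C)^2t^3$.

With the printed dimension, uniform stability fails, although the risk bound for $T\asymp n$ survives if full-dimensional steps are left uncompressed. We have not decided whether the risk bound for $T\asymp n^2$ holds with that dimension, nor whether the risk bounds hold with square Gaussian matrices.

## A Smoothness on a Set with Empty Interior

Fact 3 applies to the full gradient if the loss is convex and smooth on $\mathbb R^d$. By continuity, it also applies if $\mathcal C$ has interior points. In the remaining case it controls only the component of the gradient in $V$. HLK's proof does not address this case. We check that (6) still holds, with a larger constant in $\rho_t$.

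Only steps with $i_t\ne j$ are affected. Condition on the past, and write $\Phi=\Phi_t$, $\delta=\delta_t$ and $h=w_{t+1}-w_{t+1}'$. Split $v=y_t-y_t'=u+\nu$, with $u\in V$ and $\nu\perp V$. Fact 3 on the relative interior of $\mathcal C$, extended by continuity, gives $\|u\|\le\delta$. Smoothness gives $\|\nu\|\le\eta_t\mu\delta\le2\delta/\sqrt t$. It suffices to show that
$$|h|_2\le(1+\rho_t)\delta+L\rho_t.$$

*Under (I).* By (3), $\|h\|^2\le\langle h,v\rangle=\langle h,u\rangle$, so $\|h\|\le\delta$.

*Under (A).* Since $h\perp\nu$, the first inequality in (4) gives
$$\|h\|^2+\|h-u\|^2-\|u\|^2=2\langle h,h-v\rangle\le2\gamma\|h\|\big(\|h-u\|+\|\nu\|\big).$$
Using $\|h\|\le\kappa\|v\|\le3\kappa\delta$, we obtain
$$\|h\|^2\le\delta^2+\gamma^2\|h\|^2+2\gamma\|h\|\|\nu\|\le\big(1+9\gamma^2\kappa^2+12\gamma\kappa/\sqrt t\big)\delta^2.$$
The claim follows from $|\gamma\kappa|_2\le c/t$.

*Under (B).* By (3),
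$$\|\Phi h\|^2\le\|\Phi u\|^2+2\sup_{x\in\mathcal C-\mathcal C}\langle\Phi x,\Phi\nu\rangle.$$
The vector $\Phi\nu$ is independent of the restriction of $\Phi$ to $V$. The supremum therefore has mean $2\omega(\mathcal C)\,\mathbb E\|\Phi\nu\|/\sqrt{m_t}\le4\delta Lt^{-3/2}$. Thus $|\Phi h|_2\le\delta+4Lt^{-3/2}$. The claim follows from $\|h\|\le\|\Phi h\|+\Delta(\mathcal C-\mathcal C)$ and (2). ∎
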